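# A Short Proof of the Finite Sample Bound for Wasserstein Distributionally Robust Policy Evaluation in Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally robust off-policy evaluation uses logged data to estimate the cost of a policy in the worst environment near the one that produced the data. Shen, Xu and Zavlanos (2024) proved that, for Wasserstein uncertainty sets, the plug-in estimate has error $\mathcal O(n^{-1/2})$ whatever the radii. Their proof passes through five lemmas. We give a proof whose only lemma is a Chernoff bound for a single i.i.d. sum. It yields their theorem with smaller constants, for every sample size, and for all policies at once. We also show that a robust value is controlled by just three expectations. This gives a second short proof, which removes the square roots of the support sizes without any uniform convergence argument.

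## 1 Introduction

In a contextual bandit, each record consists of a context, an action, and the cost of that action alone. Off-policy evaluation (OPE) estimates the cost of a new policy from such records, and off-policy learning (OPL) searches for the cheapest policy. Since the environment may change after the data are logged, distributionally robust optimization (DRO) scores a policy by its worst expected cost over an uncertainty set.

Mu et al. (2022) used separate Kullback–Leibler uncertainty sets for contexts and costs. Shen et al. (2024) replaced them by Wasserstein balls, and their main result (Theorem 3.2 there) bounds the error of the plug-in estimator. Their proof localizes the optimal dual variables and compares them to reduce the error to total variation distances. It controls these distances by McDiarmid's inequality and a moment computation. A second concentration argument then shows that every context–action pair is observed often enough, which forces a lower bound on the sample size.

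More recently, Luong et al. (2026) obtained minimax regret bounds for a pessimistic learner in the same factored model. Their confidence bound for a single pair does not depend on the size of the reward support. It rests on the ordering of the dual integrands, a layer-cake representation and the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality. The context distribution and the random numbers of observations are treated in further steps.

In this paper, we prove the theorem of Shen et al. from one scalar estimate. An empirical conditional mean is a ratio. After the denominator is cleared, a deviation of the ratio says that a sum of exactly $n$ i.i.d. variables is nonnegative. One Chernoff bound for this sum covers the contexts, the costs, and the pairs that are observed rarely or never. The only results we quote are Hoeffding's lemma and duality for finite linear programs. The complete proof occupies Appendices A.1 and B.1.

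The devices in that proof are classical. Clearing the denominator of a ratio is as old as Fieller's method. The union bound over subsets is the standard proof of the Bretagnolle–Huber–Carol inequality; see Weissman et al. (2003) and Canonne (2020). The closing stability step is a direct form of the error decomposition of Shen et al. Our second proof (Section 4) instead trims a worst-case transport plan, and we do not know an earlier source for that argument.

## 2 Problem definition and preliminaries

Let $\mathcal X$ and $\Xi$ be known finite subsets of Euclidean space, containing the contexts and the outcomes, and let $\mathcal A$ be a finite set of actions. The data are $n$ i.i.d. triples $(X_i,A_i,\xi_i)$, drawn successively as $X_i\sim P_X$, $A_i\sim\pi_0(\cdot|X_i)$ and $\xi_i\sim P_{X_i,A_i}$. The cost of a record is $y_{X_i,A_i}(\xi_i)$. The following assumption is that of Shen et al.

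**Assumption 2.1.** For every $x\in\mathcal X$ and $a\in\mathcal A$:

1. $\pi_0(a|x)\ge\mu_{\pi_0}>0$ and $P_X(x)\ge\mu_{x_0}>0$;
2. the function $y_{x,a}:\Xi\to[0,Y_{\max}]$ is known.

Put $\mu=\mu_{\pi_0}\mu_{x_0}$, so that each pair $(x,a)$ has probability at least $\mu$. We write $Ph=\sum_uP(u)h(u)$, and $\log$ is the natural logarithm. The transport cost is $c(u,z)=\|u-z\|^2$, although we only use $c\ge0$ and $c(u,u)=0$.

Let $S$ be $\mathcal X$ or $\Xi$. The worst-case expectation of $f:S\to\mathbb R$ over the Wasserstein ball of radius $\epsilon>0$ around $P$ is

$$
R_\epsilon(P,f)=\max\big\{\mathbb Ef(Z):\ U\sim P,\ \ \mathbb E\,c(U,Z)\le\epsilon\big\},\tag{2.1}
$$

where the maximum is over the laws of $(U,Z)$ on $S\times S$. This is a feasible and bounded linear program. Its dual minimizes $\epsilon\lambda+Pv$ subject to $\lambda\ge0$ and $v(u)\ge f(z)-\lambda c(u,z)$ for all $u,z$. Taking the smallest admissible $v$ gives the familiar formula (see Zhao and Guan, 2018)

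$$
R_\epsilon(P,f)=\min_{\lambda\ge0}\{\epsilon\lambda+Pf_\lambda\},\qquad f_\lambda(u)=\max_{z\in S}\{f(z)-\lambda c(u,z)\}.\tag{2.2}
$$

If $f$ takes values in $[0,1]$, then so does $f_\lambda$, since $f\le f_\lambda\le\max f$. In that case $R_\epsilon(P,f)\in[0,1]$ as well.

**Definition 2.2.** For radii $\epsilon_x,\epsilon_c>0$, the robust value $V(\pi)$ of a policy $\pi$ is given by

$$
m(x,a)=R_{\epsilon_c}(P_{x,a},y_{x,a}),\qquad l(x)=\sum_a\pi(a|x)\,m(x,a),\qquad V(\pi)=R_{\epsilon_x}(P_X,l).
$$

The estimates $\hat m$, $\hat l$ and $\hat V(\pi)$ are given by the same formulas with the empirical distributions $\hat P_{x,a}$ and $\hat P_X$. If $(x,a)$ is never observed, $\hat P_{x,a}$ may be any distribution on $\Xi$.

By (2.2), these are the value and the estimator studied by Shen et al. We will use one standard inequality.

**Lemma 2.3** (Hoeffding, 1963). If $H$ is a random variable in $[0,1]$, then $\mathbb Ee^{\theta(H-\mathbb EH)}\le e^{\theta^2/8}$ for all real $\theta$.

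## 3 Finite sample analysis for policy evaluation

The following theorem bounds the gap between $\hat V$ and $V$.

**Theorem 3.1.** Suppose that Assumption 2.1 holds. For $n\ge1$ and $\delta\in(0,1)$, set

$$
s=\sqrt{\frac{|\mathcal X|+\log_2(2/\delta)}{n}},\qquad
t=\sqrt{\frac{|\Xi|+\log_2(2|\mathcal X||\mathcal A|/\delta)}{n\mu}}.
$$

With probability at least $1-\delta$, every policy $\pi$ satisfies $|\hat V(\pi)-V(\pi)|\le Y_{\max}(s+t)$. Moreover, $Y_{\max}(s+t)$ is at most

$$
Y_{\max}\left(\sqrt{\frac{2\log(2/\delta)}{n}}+\sqrt{\frac{|\mathcal X|}{n}}+\sqrt{\frac{4\log(4|\mathcal X||\mathcal A|/\delta)}{n\mu}}+\sqrt{\frac{2|\Xi|}{n\mu}}\right).\tag{3.1}
$$

Appendix A.1 contains the proof. Theorem 3.2 of Shen et al. is the bound (3.1) for one given policy, under the additional hypothesis $n\ge2\log(4|\mathcal X||\mathcal A|/\delta)/\mu^2$. It is therefore contained in Theorem 3.1.

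Three parts of their argument have no counterpart in ours:

- The bound on the dual optimizer (their Lemma 2.5) is not needed, because we compare the objectives at every $\lambda$.
- McDiarmid's inequality and the estimate of the expected total variation (their Lemma A.2) are not needed, because we only concentrate sums.
- The lower bound on the number of observations of each pair (their Lemma A.3, used in Lemma A.4) is not needed, because we clear that denominator. The hypothesis on $n$ disappears with it.

## 4 Policy evaluation without the support size terms

The terms $|\mathcal X|$ and $|\Xi|$ outside the logarithms in Theorem 3.1 come from testing the empirical distributions on all subsets. For a given policy, three test functions per distribution are enough.

**Theorem 4.1.** Suppose that Assumption 2.1 holds, and fix a policy $\pi$, $n\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$,

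$$
|\hat V(\pi)-V(\pi)|\le Y_{\max}\left(\sqrt{\frac{2\log(6/\delta)}{n}}+\sqrt{\frac{3\log(6|\mathcal X||\mathcal A|/\delta)}{n\mu}}\right).\tag{4.1}
$$

The right-hand side is at most (3.1).

Appendix A.2 contains the proof. It does not use Theorem 3.1, so it is a second proof of the theorem of Shen et al.

That the dependence on $|\Xi|$ can be removed is due to Luong et al. (2026, Proposition 1), who also allow continuous rewards. They control the whole family $\{f_\lambda\}_{\lambda\ge0}$ through the DKW inequality. We control one dual solution, together with the value and the transport cost of one primal solution.

## 5 Finite sample analysis for policy learning

For a nonempty policy class $\Pi$, let $V^*=\inf_{\pi\in\Pi}V(\pi)$ and $\hat V^*=\inf_{\pi\in\Pi}\hat V(\pi)$.

**Corollary 5.1.** In the setting of Theorem 3.1, $|\hat V^*-V^*|\le Y_{\max}(s+t)$ with probability at least $1-\delta$.

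Indeed, two functions that are uniformly within $Y_{\max}(s+t)$ of each other have infima within the same distance. Together with (3.1), this gives the OPL bound in Theorem 5.1 of Shen et al., again for every $n$.

## 6 Conclusion

We derived the finite sample bounds for Wasserstein robust OPE and OPL from one Chernoff bound, which treats contexts and costs alike. Applied to indicator functions, it gives the theorem of Shen et al. uniformly over policies. Applied to three functions per distribution, it gives a sharper bound for a fixed policy.

## Appendix

By (2.1), $V$ and $\hat V$ scale linearly with the costs. We therefore take $Y_{\max}=1$.

## A Proofs for Policy Evaluation

### A.1 Proof of Theorem 3.1

We begin with the scalar estimate, which is proved in Appendix B.1.

**Lemma A.1.** Let $(B_i,U_i)_{i=1}^n$ be i.i.d. in $\{0,1\}\times S$, with $\mathbb P(B_1=1)\ge p>0$. Let $P$ be the law of $U_1$ given $B_1=1$. Let $\hat P$ be the empirical distribution of those $U_i$ with $B_i=1$, or any distribution if there are none. Then, for each $h:S\to[0,1]$ and $t>0$,

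$$
\mathbb P(\hat Ph-Ph>t)\le\min\Big\{\big(1-p+pe^{-2t^2}\big)^n,\ 2^{-npt^2}\Big\}.
$$

The lemma applies to $\hat P_X$ with $U_i=X_i$, $B_i=1$ and $p=1$. It applies to $\hat P_{x,a}$ with $U_i=\xi_i$, $B_i=\mathbf 1\{X_i=x,A_i=a\}$ and $p=\mu$.

**Proof of Theorem 3.1.** Apply Lemma A.1 to all $\{0,1\}$-valued functions $g$ on $\mathcal X$ and $h$ on $\Xi$. Outside an event of probability at most

$$
2^{|\mathcal X|-ns^2}+|\mathcal X||\mathcal A|\,2^{|\Xi|-n\mu t^2}=\delta,
$$

we have, for all such $g,h$ and all $(x,a)$,

$$
|\hat P_Xg-P_Xg|\le s,\qquad|\hat P_{x,a}h-P_{x,a}h|\le t.\tag{A.1}
$$

Both signs are covered because $1-g$ and $1-h$ are among the functions tested. By taking convex combinations, (A.1) extends to all $[0,1]$-valued $g$ and $h$.

Taking $h=(y_{x,a})_\lambda$ shows that the objectives (2.2) for $\hat m(x,a)$ and $m(x,a)$ differ by at most $t$ at every $\lambda$. Minima, averages and maxima all preserve a uniform error bound. Hence $|\hat m-m|\le t$, and for every policy $|\hat l-l|\le t$ and $|\hat l_\lambda-l_\lambda|\le t$. Taking $g=l_\lambda$ now gives

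$$
|\hat V(\pi)-V(\pi)|\le\sup_{\lambda\ge0}\big|\hat P_X\hat l_\lambda-P_Xl_\lambda\big|\le t+\sup_{\lambda\ge0}\big|\hat P_Xl_\lambda-P_Xl_\lambda\big|\le t+s.
$$

The comparison with (3.1) follows from $\sqrt{a+b}\le\sqrt a+\sqrt b$ and $\log_2v\le2\log v$ for $v\ge1$. ∎

### A.2 Proof of Theorem 4.1

The following deterministic lemma, proved in Appendix B.2, replaces the union over subsets.

**Lemma A.2.** Given a distribution $P$ on $S$, a function $f:S\to[0,1]$ and $\epsilon,t>0$, there are $h_1,h_2,h_3:S\to[0,1]$ with the following property. Every distribution $Q$ with $Qh_j-Ph_j\le t$ for $j=1,2,3$ satisfies

$$
|R_\epsilon(Q,f)-R_\epsilon(P,f)|\le2t.
$$

**Proof of Theorem 4.1.** In this proof, let $2s$ and $2t$ denote the two square roots in (4.1). We may assume $t\le1/2$, since $V$ and $\hat V$ lie in $[0,1]$. Then $1-e^{-2t^2}\ge2t^2/(1+2t^2)\ge4t^2/3$.

Take the three functions of Lemma A.2 for $(P_X,l,\epsilon_x,s)$ and for each $(P_{x,a},y_{x,a},\epsilon_c,t)$. None of them depends on the data. By the first bound in Lemma A.1, the empirical distributions satisfy all the required inequalities except with probability at most

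$$
3e^{-2ns^2}+3|\mathcal X||\mathcal A|\,e^{-4n\mu t^2/3}=\delta.
$$

When they do, $|R_{\epsilon_x}(\hat P_X,l)-V(\pi)|\le2s$ and $|\hat m-m|\le2t$. The latter gives $|\hat l-l|\le2t$, so $|\hat V(\pi)-R_{\epsilon_x}(\hat P_X,l)|\le2t$ by (2.1). This proves (4.1).

For the comparison with (3.1), note that $3\log(6v)\le4\log(4v)$ for $v\ge1$, because $6^3<4^4$. Also $\sqrt{2\log(6/\delta)}\le\sqrt{2\log(2/\delta)}+1$, as one sees by squaring and using $2\log3<1+2\sqrt{2\log2}$. ∎

## B Proofs of the Lemmas

### B.1 Proof of Lemma A.1

The variables $W_i=B_i\big(h(U_i)-Ph-t\big)$ are i.i.d., and

$$
\sum_iW_i=\Big(\sum_iB_i\Big)(\hat Ph-Ph-t),
$$

even when every $B_i$ is zero. Thus $\hat Ph-Ph>t$ implies $\sum_iW_i\ge0$. Lemma 2.3 gives $\mathbb E[e^{4tW_1}\mid B_1=1]\le e^{2t^2-4t^2}=e^{-2t^2}$, while $W_1=0$ when $B_1=0$. By Markov's inequality,

$$
\mathbb P(\hat Ph-Ph>t)\le\big(\mathbb Ee^{4tW_1}\big)^n\le\big(1-p(1-e^{-2t^2})\big)^n.
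$$

For $t\le1$, concavity in $t^2$ gives $1-e^{-2t^2}\ge(1-e^{-2})t^2\ge t^2\log2$, so the right-hand side is at most $2^{-npt^2}$. For $t>1$ the event is empty. ∎

### B.2 Proof of Lemma A.2

We may assume $t<1$. Let $\lambda$ attain the minimum in (2.2) for $P$, and put $h_1=f_\lambda$. Then

$$
R_\epsilon(Q,f)\le\epsilon\lambda+Qh_1\le R_\epsilon(P,f)+t.
$$

For the other direction, let $(U,Z)$ attain the maximum in (2.1). We cancel the most expensive fraction $t$ of its moves. Breaking ties at random, choose an event $F$ of probability $t$ and a threshold $\tau\ge0$ such that $c(U,Z)\ge\tau$ on $F$ and $c(U,Z)\le\tau$ off $F$. Set $Z'=U$ on $F$ and $Z'=Z$ off $F$. Then

$$
c(U,Z')\le\tau,\qquad\mathbb E\,c(U,Z')\le\epsilon-\tau t,\qquad\mathbb Ef(Z')\ge R_\epsilon(P,f)-t.
$$

Let $K(u,\cdot)$ be the law of $Z'$ given $U=u$, or the point mass at $u$ if $P(u)=0$. Define

$$
g(u)=\sum_zK(u,z)f(z)\in[0,1],\qquad k(u)=\sum_zK(u,z)c(u,z)\in[0,\tau].
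$$

Put $h_2=1-g$ and $h_3=k/\tau$, with $h_3=0$ if $\tau=0$. The plan $Q(u)K(u,z)$ has transport cost $Qk\le Pk+\tau t\le\epsilon$, so it is feasible in (2.1) for $Q$. Therefore

$$
R_\epsilon(Q,f)\ge Qg\ge Pg-t\ge R_\epsilon(P,f)-2t.
$$

∎
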